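# The catapult mechanism learns multi-index models on weakly skewed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewkowycz et al. (2020) proposed that the catapult, the loss spike seen above the critical learning rate $2/\lambda_0$, lets wide networks outperform their kernels. We prove this for a class of multi-index problems. The network has one hidden layer, kernel-regime scaling in the width, a symmetric initialization, and a smooth activation from a class that includes shifted SiLUs. Both layers are trained by full-batch gradient descent at one constant learning rate. The inputs are isotropic in $\mathbb R^d$, and Gaussian apart from a weak generic skewness in a hidden subspace of fixed dimension $r$. The target is any light-tailed function of that subspace with $r$ outputs and an invertible linear part.

Fix a degree $k$ and any $\gamma>0$. Just above the critical rate, and with early stopping, $d^{1+\gamma}$ samples suffice to match the best degree-$k$ approximation of the target. This holds at every polynomial width $n\ge d^3$. Just below the critical rate, a sufficiently wide network needs order $d^k$ samples to learn a target of degree $k$, as does every fixed kernel. The ratio of the two learning rates tends to one.

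## 1 Introduction

At small learning rates, a wide network in the neural tangent kernel (NTK) scaling is a kernel method (Jacot et al., 2018; Lee et al., 2019; Chizat et al., 2019). For the square loss this description ends at $\eta_{\rm crit}=2/\lambda_0$, where $\lambda_0$ is the top eigenvalue of the initial kernel. Beyond that point the loss spikes, the curvature drops, and training resumes (Lewkowycz et al., 2020).

We ask whether crossing $\eta_{\rm crit}$ changes what a network can learn. In the setting described above it does, by an arbitrarily large power of the dimension.

### 1.1 Catapults appear to improve features

Lewkowycz et al. often found their best test accuracy in the catapult phase. They expected the resulting advantage over linearized models to survive at large width. They also conjectured that the dynamics become linear again after the spike. Zhu et al. (2024b) gave experimental evidence that catapults align a network with the relevant input directions.

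### 1.2 Existing theory treats instability and feature learning separately

Rigorous work on catapults mostly concerns optimization, in quadratic and homogeneous models (Zhu et al., 2024a; Meltzer et al., 2023) or near a manifold of minima (MacDonald et al., 2025; MacDonald and Vidal, 2026). Damian et al. (2023) showed that oscillations push the weights down the gradient of the curvature, and Berthier (2026) derived the corresponding equations for several unstable modes. Our equation (3) is of this type. Ahn et al. (2023) showed that large steps can produce threshold neurons in a simplified model.

Known separations from kernels use other ingredients:

- a large first-layer step followed by a separate fit of the output layer (Ba et al., 2022; Damian et al., 2022; Dandi et al., 2023);
- specially designed regularizers (Nichani et al., 2022);
- mean-field scaling (Mahankali et al., 2023).

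The first group is closest to our work. Here there is one training stage, and the learning rate does not grow with the width. The instability supplies the amplification.

### 1.3 Our contribution: two phases with different sample complexity

We normalize the activation so that $\lambda_0\to1$, and set $\epsilon=d^{-\beta}$ for a small fixed $\beta>0$. Under the assumptions of Section 2, the phases behave as follows.

**Lazy phase: $\eta\le2-\epsilon$.** With $o(d^k)$ samples, a sufficiently wide network fails to learn a degree-$k$ target, at every training time.

**Catapult phase: $\eta=2+\epsilon$.** With early stopping, $d^{1+\gamma}$ samples suffice. Three effects combine.

1. The top eigenspace of the kernel consists approximately of all linear functions. The instability therefore amplifies the linear function that the labels select.
2. The skewness converts this oscillation into a lasting displacement of the weights. The displacement has size $\epsilon\gg d^{-1/2}$ regardless of the width, and it covers the whole hidden subspace.
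3. The output reaches size $\epsilon\sqrt n$, so even a tiny relative residue would ruin test predictions. We show that the residue vanishes to all orders in $\epsilon$, down to a floor set by the labels.

## 2 Theoretical results

**Data.** Fix $r\ge1$, and let $U\in\mathbb R^{d\times r}$ have orthonormal columns. Inputs are $x=U\xi+z$ with $z\sim\mathcal N(0,I-UU^T)$. The latent variable $\xi$ has density $1+\kappa h(\xi)$ relative to the standard Gaussian $\mathcal N$ on $\mathbb R^r$. Here $0<\kappa\le\frac12$, $|h|\le1$, and $h$ is $\mathcal N$-orthogonal to polynomials of degree at most two. Thus $x$ is centered with identity covariance.

The label $y\in\mathbb R^r$ has a fixed conditional law given $\xi$, with mean $g(\xi)$. The pair $(\xi,y)$ is independent of $z$, and $\mathbb E\exp(|y|^c)<\infty$ for some $c>0$. We assume:

- **(D1)** The matrix $B_0=\mathbb E_{\mathcal N}[g(\xi)\xi^T]$ is invertible.
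- **(D2)** The matrix $\mathbb E_{\mathcal N}[h(\xi)(b\cdot\xi)\xi\xi^T]$ is invertible for some right singular vector $b$ of $B_0$.

**Network.** The network and its loss on $m$ independent samples are
$$f(x)=n^{-1/2}\sum_{i=1}^nv_i\,\sigma(u_i\cdot x),\qquad L=\frac1{2m}\sum_{\alpha=1}^m|f(x_\alpha)-y_\alpha|^2 .$$
The width $n$ is even. For $i\le n/2$ we independently draw $u_i^0\sim\mathcal N(0,I/d)$, and $v_i^0$ uniformly from the ball of radius $\sqrt{r+2}$ in $\mathbb R^r$. Neuron $i+n/2$ starts at $(-v_i^0,u_i^0)$, so $f_0=0$. All weights follow gradient descent with learning rate $\eta$. We write $\lambda_t$ for the top eigenvalue of the NTK at step $t$, normalized by $1/m$.

The activation is smooth, and each derivative of order at least one is bounded. With $Z$ standard normal and $\mu_j=\mathbb E\sigma^{(j)}(Z)$, we assume
$$\mu_1=1,\qquad\mu_0^2+\mu_2^2<1,\qquad\mu_j\ne0\ \text{ for all }j.\tag{1}$$
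The first condition is a normalization. SM Section A.4 shows that shifted SiLUs satisfy (1) and that (D2) is generic.

**Limit.** Fix $k\ge1$, $0<\gamma\le1$ and $0<\beta\le\gamma/(20(k+1))$. Let $d\to\infty$ with $m\ge d^{1+\gamma}$ and $n\ge d^3$, both bounded by an arbitrary fixed power of $d$. Set
$$\epsilon=d^{-\beta},\qquad T=\lceil\epsilon^{-1}\log^2d\rceil,$$
$$\mathcal R(f)=\mathbb E|f(x)-g(\xi)|^2,\qquad\mathcal E_k=\min_{\deg P\le k}\mathbb E|P(\xi)-g(\xi)|^2 .$$

**Theorem 1 (catapult phase).** *There is $\kappa_0=\kappa_0(\sigma,g,h)>0$ with the following property. Fix $0<\kappa\le\kappa_0$ and let $\eta=2+\epsilon$. With probability tending to one:*

*(a) We have $\eta\lambda_0=2+\epsilon+o(\epsilon)$ and $\max_{t\le T}L_t=\Theta(n\epsilon^2)$. Moreover $\eta\lambda_T\le2-c\epsilon$ for a constant $c>0$.*

*(b) At step $T$, $U^Tu_i=\epsilon\,Q(v_i^0)+o(\epsilon)$ uniformly in $i$. The quadratic map $Q:\mathbb R^r\to\mathbb R^r$ is given by (4). It does not depend on $d,m,n$, and its Jacobian determinant is not identically zero.*

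*(c) For $T\le t\le d^{\gamma/10}$, $f_t$ is within $o(1)$ in population $L^2$ of a fixed-feature linear model trained at the same rate. For $\epsilon^{-2k-2}\le t\le d^{\gamma/10}$,*
$$\mathcal R(f_t)\le\mathcal E_k+o(1).$$

**Theorem 2 (lazy phase).** *Let $U$ be uniformly random, and let $m=o(d^{j+1})$ for a fixed integer $j$. Let $\mathcal K$ be any matrix-valued kernel chosen independently of $U$ and the data. With probability tending to one, every predictor $\hat f=\sum_\alpha\mathcal K(\cdot,x_\alpha)c_\alpha$ satisfies*
$$\mathcal R(\hat f)\ge\tfrac13\mathcal E_j-o(1).$$
*If $n\ge d^3m^4$, the network obeys the same bound, simultaneously for all $0<\eta\le2-\epsilon$ and all $t\ge0$.*

For a polynomial target of degree $k\ge2$, taking $j=k-1$ separates $d^{1+\gamma}$ samples from order $d^k$. For a non-polynomial target, the catapult phase reaches any fixed accuracy with $d^{1+\gamma}$ samples once $\beta$ is small enough. The exponent that kernels need grows without bound as the accuracy improves.

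**Notation.** Put $\iota=n^{-1/2}$ and $\chi=d^{-\gamma/2}$, so that $\iota\le\chi\le\epsilon^{20}$. The symbol $\tilde O$ hides factors $d^{o(1)}$; in particular $T=\tilde O(1/\epsilon)$. Constants do not depend on $d,m,n$. We write $\hat{\mathbb E}$ for the sample average and $\langle\cdot\rangle$ for the average over $i\le n/2$. All estimates below hold with probability tending to one.

Write neuron $i$ as $w_i+\delta_i$. Write its partner, with the sign of the output weight reversed, as $w_i-\delta_i$. With $\phi(v,u)=v\sigma(u\cdot x)$ and $X=(w,\delta)$, define
$$F=\iota f=\tfrac12\langle\phi(w_i+\delta_i)-\phi(w_i-\delta_i)\rangle,\qquad R=F-\iota y,\qquad\mathcal L=\tfrac12\hat{\mathbb E}|R|^2=L/n.\tag{2}$$
Training is exactly $X_{t+1}=X_t-\eta\nabla\mathcal L(X_t)$ from $X_0=(w_0,0)$, with gradients taken in the norm $\|Y\|^2=\langle|Y_i|^2\rangle$. We also use $\|Y\|_\infty=\max_i|Y_i|$.

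### 2.1 Warmup: a reduced model

We first give each neuron only the coordinates $(v,l,\rho)\in\mathbb R^r\times\mathbb R\times\mathbb R^r$, standing for $u_i=l_iu_i^0+U\rho_i$. In (2), replace $\hat{\mathbb E}$ by $\mathbb E$, and replace $\phi$ by
$$\bar\phi(v,l,\rho)=v\,\mathbb E_Z\,\sigma(lZ+\rho\cdot\xi).$$
Let $\bar X_t=(\bar w_t,\bar\delta_t)$ be gradient descent for this model, started at $\bar w_{0,i}=(v_i^0,1,0)$ and $\bar\delta_0=0$. It is independent of the sample and of the $u_i^0$.

Let $\bar J(w)\delta=\langle D\bar\phi(w_i)\delta_i\rangle$ and $\psi_i(\xi)=\mathbb E_Z\sigma'(l_iZ+\rho_i\cdot\xi)$. Stability is governed by two operators on $L^2(\xi;\mathbb R^r)$:
$$K=\bar J\bar J^*,\qquad K_\perp=\langle v_i\psi_i\otimes v_i\psi_i\rangle,\qquad\Lambda_t=\max\big(\|K(\bar w_t)\|,\|K_\perp(\bar w_t)\|\big).$$
The operator $K_\perp$ will describe the modes of the full network that are linear in $z$.

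During the catapult the output is approximately $\pm\epsilon\,a\xi$ for an $r\times r$ matrix $a$, and neuron $i$ has moved by $\epsilon\,\omega(v_i^0)$. Here $\omega=(\omega^v,\omega^l,\omega^\rho)$ is a polynomial map of degree at most two. For a matrix $A$, put $p=A^Tv$ and
$$G_A(v)=\big(Ap,\ \mu_3|p|^2,\ \mu_2\,\mathbb E[(p\cdot\xi)^2\xi]\big).$$
Define symmetric operators $\Gamma(\omega)$ on $\mathbb R^{r\times r}$ and $\Gamma_\perp(\omega)$ on $\mathbb R^r$ by
$$A\cdot\Gamma A=|A|^2+4\,\mathbb E_v[G_A\cdot\omega],$$
$$e\cdot\Gamma_\perp e=|e|^2+4\,\mathbb E_v\big[(e\cdot v)(e\cdot\omega^v)+\mu_3(e\cdot v)^2\omega^l\big].$$
With $B=\mathbb E[g\,\xi^T]$, the slow dynamics are
$$\dot a=\Gamma(\omega)a,\qquad\dot\omega=-2G_a,\qquad(e^{-\tau}a,\ \omega)\to(B,0)\ \text{ as }\tau\to-\infty.\tag{3}$$

**Lemma 3.** *For small $\kappa>0$, (3) has a unique global solution. It satisfies $a\to0$ and $\omega\to\omega_\infty$, where $\Gamma(\omega_\infty)$ and $\Gamma_\perp(\omega_\infty)$ are negative definite. The map*
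$$Q(v):=\omega^\rho_\infty(v)=-2\mu_2\int_{-\infty}^\infty\mathbb E\big[(v^Ta(\tau)\xi)^2\,\xi\big]\,d\tau\tag{4}$$
*has a Jacobian determinant that is not identically zero.*

*Proof.* In terms of $\hat a=e^{-\tau}a$, the system reads
$$\hat a(\tau)=B+\int_{-\infty}^\tau(\Gamma(\omega)-1)\hat a\,ds,\qquad\omega(\tau)=-2\int_{-\infty}^\tau e^{2s}G_{\hat a}\,ds.\tag{5}$$
The operator $\Gamma-1$ is linear in $\omega$. After eliminating $\omega$, the first integrand is therefore locally Lipschitz in the past of $\hat a$, with the integrable constant $Ce^{2s}$. Contraction and Grönwall's inequality give local existence, uniqueness, and continuous dependence on $\kappa$ on half-lines $(-\infty,\tau_*]$.

First take $\kappa=0$. Choose output and latent bases in which $B_0$ is positive diagonal and $b=e_1$. Let $S=\int_{-\infty}^\tau aa^T$. Then $\Gamma a=\Gamma_\perp a$, and the fourth moments of the uniform ball give
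$$\Gamma_\perp=I-8S-8\mu_3^2\,\tfrac{r+2}{r+4}\,\big(2S+(\operatorname{tr}S)I\big).$$
So $a$ stays diagonal, with positive entries $a_j$ whose growth rates $(\Gamma_\perp)_{jj}$ decrease in time. Each rate eventually becomes negative. Otherwise $a_j$ would be nondecreasing, so $S_{jj}\to\infty$, a contradiction. Hence $a$ decays exponentially and both limiting operators are negative definite.

Near this limit $\Gamma,\Gamma_\perp\preceq-c$. A solution that arrives there with small $|a|\le\nu$ is trapped: afterwards $|a|\le\nu e^{-c(\tau-\tau_*)}$, and $\omega$ moves by $O(\nu^2)$. Together with continuous dependence, this proves convergence and negativity for small $\kappa$. It also shows that $a$ converges in $L^2(\mathbb R)$ to the diagonal solution as $\kappa\to0$. Consequently
$$\kappa^{-1}DQ(e_1)\to-4\mu_2\,\mathbb E_{\mathcal N}[h\,\xi_1\,\xi\xi^T]\ \operatorname{diag}\Big(\int a_1a_j\,d\tau\Big),$$
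which is invertible by (D2). ∎

This lemma fixes $\kappa_0$. The discrete reduced model follows (3), as shown in SM Section A.1.

**Proposition 4.** *There is $t_1\le T/2$ such that $\theta_t:=\iota(1+\epsilon)^{\min(t,t_1)}=O(\epsilon)$ and the following hold for $t\le2T$.*

1. *$\|\bar\delta_t\|_\infty=\tilde O(\epsilon^{-3/2})\theta_t$ and $\sum_{t\le2T}\|\bar\delta_t\|_\infty=O(1)$. Also $\|\bar\delta_{t_1}\|\ge c\epsilon$.*
2. *$\|\bar X_t-\bar X_0\|_\infty=O(\epsilon)$, and $\|\bar w_{t+1}-\bar w_t\|_\infty+\|\bar\delta_{t+1}+\bar\delta_t\|_\infty=\tilde O(\epsilon^{3/2})$.*
3. *$\sum_{t<t_1}(\eta\Lambda_t-2-\epsilon)_+=O(1)$, and $\eta\Lambda_t\le2-c\epsilon$ for $t\ge t_1$.*
4. *Uniformly in $i$, $\bar w_{T,i}=\bar w_{0,i}+\epsilon\,\omega_\infty(v_i^0)+o(\epsilon)$ and $\bar\delta_{T,i}=o(\epsilon)$.*

### 2.2 Full model

We embed reduced vectors linearly, by $(v,l,\rho)\mapsto(v,\ lu_i^0+U\rho)$. To control preactivations we use the stronger norm
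$$\|Y\|_*=\|Y\|_\infty+\max_{i,\alpha}|Y_i^u\cdot x_\alpha|,$$
where the maximum includes both the $w$ and $\delta$ components. Embedded vectors satisfy $\|Y\|_*\le C\sqrt{\log d}\,\|Y\|_\infty$.

Let $J(w)\delta=\langle D\phi(w_i)\delta_i\rangle$, and let $H(w)$ be the operator with quadratic form $\hat{\mathbb E}|J(w)\delta|^2$. The label-free loss $\mathcal L_0=\frac12\hat{\mathbb E}|F|^2$ is even in $\delta$. At $(w,0)$ its Hessian is $\operatorname{diag}(0,H(w))$, and the top NTK eigenvalue is $\|H(w)\|$.

The next two lemmas are proved in SM Sections A.2 and A.3.

**Lemma 5.** *For all $t\le2T$:*

*(a) $\|\bar X_{t+1}-\bar X_t+\eta\nabla\mathcal L(\bar X_t)\|_\infty=\tilde O(\chi)(\|\bar\delta_t\|_\infty+\iota)$.*

*(b) At $\bar w_t$, the forms $\hat{\mathbb E}|J\delta|^2$ and $\hat{\mathbb E}[y\cdot J\delta]$ are within $\tilde O(\chi)$ of their population versions, uniformly over $\|\delta\|\le1$. If $\delta$ involves only output weights, then $J\delta=\bar J\delta+\tilde O(\chi)\|\delta\|$ in population $L^2$.*

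*(c) $\|H(\bar w_t)\|=\Lambda_t+\tilde O(\chi)$, and $\|H(w_0)\|=1+\tilde O(\chi)$. The spectrum of $H(w_0)$ lies within $\tilde O(\chi)$ of $\{0,\mu_0^2+\mu_2^2,1\}$.*

**Lemma 6.** *On the set $\|X-X_0\|_*\le1$, for every $j\ge2$,*
$$|D^j\mathcal L_0[Y^1,\dots,Y^j]|\le C_j\,\|Y^1\|\,\|Y^2\|\,\|Y^3\|_*\cdots\|Y^j\|_*,$$
$$|(\nabla^2\mathcal L\,Y)_i|\le C\|Y\|+C\max_\alpha|R_\alpha|\,|Y_i|,\qquad\max_\alpha|F(x_\alpha)|\le C\|\delta\|_*.$$
*On the same set, $\mathcal L-\mathcal L_0$ has gradient $O(\iota)$ and Hessian $O(\iota\max_\alpha|y_\alpha|)$.*

A direct Grönwall estimate would lose a power of $n$ during the catapult. We avoid this by measuring errors relative to the envelope $\theta_t$. The preactivations are controlled by the leave-one-out method, as used by Ma et al. (2020).

**Proposition 7.** *$\|X_t-\bar X_t\|_*\le\sqrt\chi\,\theta_t$ for all $t\le2T$.*

*Proof.* Call the convex set defined by this inequality the tube at time $t$. Put
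$$\pi_t=\sqrt{\log d}\,\|\bar\delta_t\|_\infty+\sqrt\chi\,\theta_t+\iota\max_\alpha|y_\alpha|.$$
By Proposition 4, $\sum_t\pi_t=O(\sqrt{\log d})$ and $\pi_t=\tilde O(\epsilon^{-3/2})\theta_t$. Inside the tube, Lemmas 5(c) and 6 give
$$\max_\alpha|R_\alpha|\le C\pi_t,\qquad\|1-\eta\nabla^2\mathcal L\|\le\max(1,\eta\Lambda_t-1)+C\pi_t+\tilde O(\chi).$$
By Proposition 4(3), the product of the last bounds over steps $s,\dots,t-1$ is at most $e^{O(\sqrt{\log d})}\theta_t/\theta_s=\tilde O(1)\,\theta_t/\theta_s$.

Consider two sequences that start at $X_0$ and stay in the tubes through time $t$. Suppose both obey gradient descent up to errors of $\infty$-norm at most $\nu\theta_s$ at step $s$. Their difference $Y$ then satisfies $\|Y_s\|=\tilde O(T)\nu\theta_s$ for $s\le t+1$. Lemma 6 also gives
$$|Y_{s+1,i}|\le(1+C\pi_s)|Y_{s,i}|+C\|Y_s\|+2\nu\theta_s,$$
and therefore
$$\|Y_{t+1}\|_\infty=\tilde O(T^2)\,\nu\,\theta_{t+1}.\tag{6}$$

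Let $X^\alpha$ be the trajectory obtained by deleting term $\alpha$ from the loss. The vector $X^\alpha_t-\bar X_t$ is independent of the sub-Gaussian vector $x_\alpha$. Hence, for all $i,\alpha$ and $t\le2T$,
$$|x_\alpha\cdot(X_t^\alpha-\bar X_t)_i^u|\le C\sqrt{\log d}\,\|X_t^\alpha-\bar X_t\|_\infty.\tag{7}$$

Assume inductively that $X$ and every $X^\alpha$ lie in the tubes through time $t$. By Lemma 5(a), estimate (6) applies to the pair $(X,\bar X)$ with $\nu=\tilde O(\epsilon^{-3/2}\chi)$. The deleted gradient term has $\infty$-norm $O(|R_\alpha|\sqrt d/m)$. So (6) applies to $(X,X^\alpha)$ with $\nu=\tilde O(\epsilon^{-3/2}\sqrt d/m)$. Since $|x_\alpha|=O(\sqrt d)$ and $d/m\le\chi$,
$$\|X_{t+1}-\bar X_{t+1}\|_\infty+\|X_{t+1}-X^\alpha_{t+1}\|_*=\tilde O(\epsilon^{-7/2}\chi)\,\theta_{t+1}.$$
To test $X-\bar X$ against $x_\alpha$, split it as $(X-X^\alpha)+(X^\alpha-\bar X)$ and use (7). This gives the same bound for $\|X_{t+1}-\bar X_{t+1}\|_*$. Because $\tilde O(\epsilon^{-7/2}\chi)=o(\sqrt\chi)$, all trajectories lie in the next tube. ∎

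## 3 Generalization performance

### 3.1 Restoration of linear dynamics

The output is $\sqrt n\,F$, and $n$ may be any power of $d$. Proposition 7 is therefore much too coarse to control test error. We need $\delta$ to return almost to the scale $\iota$.

The guiding idea comes from averaging theory, where slow modulation excites non-resonant modes only beyond all orders (Neishtadt, 1984). We prove the version we need using finite differences.

**Proposition 8.** *$\|\delta_T\|=\tilde O(\iota/\epsilon)$.*

*Proof.* **Removing the oscillation.** Let $\Sigma(w,\delta)=(w,-\delta)$ and $W_t=\Sigma^tX_t$. Write $\Delta W_t=W_{t+1}-W_t$. Since $\mathcal L_0$ is even in $\delta$,
$$W_{t+1}=\Psi(W_t)+O(\iota),\qquad\Psi(W)=\Sigma\big(W-\eta\nabla\mathcal L_0(W)\big).$$
Propositions 4 and 7 give $\|W_t-X_0\|_*=\tilde O(\epsilon)$ and $\|\Delta W_t\|_*=\tilde O(\epsilon^{3/2})$.

Let $\Pi$ be the spectral projection of $H(w_0)$ onto its eigenvalues near one. Call $(w,\Pi\delta)$ the *edge* part of a vector, and $(1-\Pi)\delta$ its *bulk* part. By Lemma 6, the edge block of $D\Psi(W_t)$ is $1+\tilde O(\epsilon)$, and the off-diagonal blocks are $\tilde O(\epsilon)$.

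Evenness gives $\nabla^2_{\delta\delta}\mathcal L_0=H(w_t)+\tilde O(\epsilon^2)$. The compression of $\eta H(w_t)$ to the bulk lies between $0$ and $2$. Hence the bulk block of $D\Psi(W_t)$ has norm at most $1+\tilde O(\epsilon^2)$.

**High differences are small.** Let $M_j=\max_{t\le2T-j}\|\Delta^jW_t\|$, so that $M_{j+1}\le2M_j$. Fix an integer $p$ with $\epsilon^p\le\iota$. We claim that for fixed $j\ge1$ and $N\ge pj$,
$$\Delta^NW_{t+1}=D\Psi(W_t)\,\Delta^NW_t+\tilde O(\epsilon^{3/2})M_j+O(\iota).\tag{8}$$
To see this, expand $\Psi(W_{t+s})$ around $W_t$ to order $p$, for $0\le s\le N$. The remainder is $O(\iota)$ by Lemma 6. Now take $N$ differences in $s$.

The linear term gives the first term of (8). A term of degree between $2$ and $p$ is multilinear in copies of $W_{t+s}-W_t$. In each summand of the discrete Leibniz rule, some copy receives at least $j$ differences, and we bound it by $CM_j$ in $\|\cdot\|$. Every other copy is $\tilde O(\epsilon^{3/2})$ in $\|\cdot\|_*$. Lemma 6 then gives (8).

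Take $N=pj+1$. Applying (8) at order $N-1$ shows that the edge part of
$$\Delta^NW_t=\Delta^{N-1}W_{t+1}-\Delta^{N-1}W_t$$
is $\tilde O(\epsilon)M_j+O(\iota)$. Now apply (8) at order $N$. In each step, the norm of the bulk part is multiplied by at most $1+\tilde O(\epsilon^2)$ and increased by at most $\tilde O(\epsilon^{3/2})M_j+O(\iota)$. It starts at $O(\iota)$, because $\|X_t-X_0\|=O(\iota)$ for $t\le N$. Summing over $2T$ steps,
$$M_{pj+1}\le\tilde O(\epsilon^{1/2})M_j+O(T\iota).$$
After $2p$ iterations we obtain a fixed $N$ with $M_N=\tilde O(T\iota)$.

**Decay.** By Lemma 6 and evenness,
$$\delta_{t+1}=(1-\eta H(w_t))\delta_t+\tilde O(\epsilon^2)\|\delta_t\|+O(\iota).\tag{9}$$
Up to sign, the $\delta$ component of $\Delta^NW_t$ is therefore
$$\sum_{s=0}^N\binom Ns\delta_{t+s}=(2-\eta H(w_0))^N\delta_t+\tilde O(\epsilon)\|\delta_t\|+O(\iota).$$
On the bulk, $2-\eta H(w_0)\succeq c$ by (1). It follows that
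$$\|(1-\Pi)\delta_t\|\le\tilde O(\epsilon)\|\Pi\delta_t\|+\tilde O(T\iota).$$
For $t\ge t_1$ we have $\eta\|H(w_t)\|\le2-c\epsilon$, by Proposition 4(3), Lemma 5(c) and Proposition 7. Projecting (9) onto the range of $\Pi$ now gives
$$\|\Pi\delta_{t+1}\|\le(1-c\epsilon/2)\|\Pi\delta_t\|+\tilde O(\iota).$$
Finally $(1-c\epsilon/2)^{T/2}=o(\iota)$, which proves the claim. ∎

### 3.2 Catapult phase: proof of Theorem 1

We use three elementary bounds, valid whenever all neurons have bounded norm. The map $DF$ is bounded into both empirical and population $L^2$. One step moves each neuron by at most $C\eta\sqrt{\mathcal L}$. Finally,
$$\|D^2F(x)\|\le C(1+|x|^2).\tag{10}$$

**Parts (a) and (b).** Lemma 5(c) gives $\lambda_0$. By (10) and Proposition 8, $\lambda_T=\|H(w_T)\|+o(\epsilon)$, which gives the bound on $\lambda_T$.

For the loss, $\sqrt{\mathcal L(X_t)}\le C(\|\delta_t\|+\iota)=O(\epsilon)$. At step $t_1$ we have $c\epsilon\le\|\delta_{t_1+1}-\delta_{t_1}\|\le C\sqrt{\mathcal L(X_{t_1})}$. This proves (a).

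Part (b) follows from Propositions 4(4) and 7, since $U^Tu_i^0=\tilde O(d^{-1/2})$ and $Q$ is even.

**The dynamics are linear after step $T$.** Let $J=J(w_T)$ and $T'=d^{\gamma/10}$. Let $\zeta_s$ be gradient descent on
$$\ell(\zeta)=\tfrac12\hat{\mathbb E}|J\zeta|^2-\hat{\mathbb E}[y\cdot J\zeta],\qquad\zeta_0=\delta_T/\iota.$$
This iteration is non-expansive, so $\|\zeta_s\|\le\|\zeta_0\|+Cs=O(T')$ for $s\le T'$.

Within distance $O(T'\iota)$ of $(w_T,0)$, inequality (10) shows that the true and linearized gradients differ by $O(d\,T'^2\iota^2)$. By induction,
$$\|X_{T+s}-(w_T,\iota\zeta_s)\|=O(d\,T'^3\iota^2)=o(\iota),$$
where we used $n\ge d^3$. Each neuron moves by $O(T'^2\iota)$ in total, and so stays bounded. Another application of (10) gives $f_{T+s}=J\zeta_s+o(1)$ in population $L^2$.

**The new features represent polynomials.** Expand the reduced features at step $T$, using multi-indices $\mathbf j$:
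$$\mathbb E_Z\sigma(l_iZ+\rho_i\cdot\xi)=\sum_{|\mathbf j|\le k}\epsilon^{|\mathbf j|}\xi^{\mathbf j}\,\varphi_{i\mathbf j}+O(\epsilon^{k+1}|\xi|^{k+1}),\qquad\varphi_{i\mathbf j}=\frac{\mu_{|\mathbf j|}}{\mathbf j!}\,Q(v_i^0)^{\mathbf j}+o(1).$$
By Lemma 3, the image of the ball under $Q$ has nonempty interior. The functions $Q^{\mathbf j}$ are therefore linearly independent, and the Gram matrix $\langle\varphi_{i\mathbf j}\varphi_{i\mathbf j'}\rangle$ has an invertible limit.

Let $P=\sum P_{\mathbf j}\xi^{\mathbf j}$ attain $\mathcal E_k$. We can choose output weights $\zeta^*$ of norm $O(\epsilon^{-k})$ with $\langle\zeta_i^*\varphi_{i\mathbf j}\rangle=\epsilon^{-|\mathbf j|}P_{\mathbf j}$. Then $\bar J\zeta^*=P+O(\epsilon)$ in $L^2$.

By Proposition 7, $J-J(\bar w_T)$ has norm $O(\sqrt\chi)$ into both $L^2$ spaces. For the sample this uses the $*$-norm bound. For the population it uses the $\infty$-norm bound and the sub-Gaussianity of $x$. Lemma 5(b) now gives $J\zeta^*=P+o(1)$. It also gives, uniformly for $\|\zeta\|=O(T')$,
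$$2\ell(\zeta)=\mathcal R(J\zeta)-\mathbb E|g|^2+O(\sqrt\chi\,T'^2),\qquad\sqrt\chi\,T'^2=d^{-\gamma/20}.\tag{11}$$

**Gradient descent matches this representation.** Consider an eigendirection of $H(w_T)$ with eigenvalue $\lambda>0$. Let $e_0$ and $e$ be the coordinates of $\zeta_0$ and of the minimizer, both measured from $\zeta^*$. With $q=(1-\eta\lambda)^{2s}$, this direction contributes
$$\frac\lambda2\big(q(e_0-e)^2-e^2\big)\le\frac\lambda2\,\frac q{1-q}\,e_0^2\le\frac{e_0^2}{2\eta s(2-\eta\lambda)}$$
to $\ell(\zeta_s)-\ell(\zeta^*)$. Null directions contribute nothing.

Since $2-\eta\lambda\ge c\epsilon$ and $\|\zeta_0-\zeta^*\|=\tilde O(\epsilon^{-k})$, summing gives
$$\ell(\zeta_s)\le\ell(\zeta^*)+\tilde O(\epsilon^{-2k-1})/s.$$
The last term is $o(1)$ when $T+s\ge\epsilon^{-2k-2}$. Equation (11) completes part (c). ∎

### 3.3 Lazy phase: proof of Theorem 2

**Kernels.** We use a known dimension argument (Kamath et al., 2020; see also Ghorbani et al., 2021). One extra step is needed because our inputs depend on $U$.

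Generate the inputs by rejection sampling from standard Gaussians, accepting $x$ with probability $(1+\kappa h(U^Tx))/2$. With probability tending to one, $3m$ proposals suffice. Every coordinate of a finite-risk predictor then lies in a subspace $\mathcal V$ of Gaussian $L^2$ that is independent of $U$ and has dimension $O(m)$.

Fix a coordinate of $g(U^Tx)$. Its Hermite component of degree $p$ is a symmetric tensor supported on the range of $U$. This tensor has bounded trace, so it lies within $O(d^{-1/2})$ of its traceless part.

Traceless symmetric tensors form an irreducible representation of the orthogonal group, of dimension $\Theta(d^p)$. By Schur's lemma, the projection of the component onto $\mathcal V$ has expected squared norm $O(md^{-p}+d^{-1})$. This tends to zero for $p>j$.

Truncating the Hermite series, we find that the part $g_{>j}$ of degree above $j$ has projection $o(1)$ onto $\mathcal V$. If $\|\hat f\|\le2\|g\|$, pairing $\hat f-g$ with $g_{>j}$ gives $\|\hat f-g\|\ge\|g_{>j}\|-o(1)$ in Gaussian $L^2$. Otherwise this inequality is immediate. The density ratio lies in $[\frac12,\frac32]$, which yields the factor $\frac13$.

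**The network.** This is the standard lazy-training argument. Let $\Theta_0$ be the initial NTK. Its output-layer part is $1/m$ times the Gram matrix $\langle\sigma(u_i^0\cdot x_\alpha)\sigma(u_i^0\cdot x_{\alpha'})\rangle$, tensored with $I_r$.

This Gram matrix is within $\tilde O(m\iota)=o(1)$ of its mean over the weights. The mean dominates the degree-$p$ term of its Hermite expansion. That term has diagonal entries $\mu_p^2/p!+o(1)$ and off-diagonal entries $\tilde O(d^{-p/2})$, which are $o(1/m)$ for a large fixed $p$. Thus $\Theta_0\succeq c/m$. With Lemma 5(c), this gives $\|1-\eta\Theta_0\|\le1-c\eta/m$ for all $\eta\le2-\epsilon$.

As long as $\|X_t-X_0\|_\infty=O(m\iota)$, inequality (10) gives
$$R_{t+1}=\big(1-\eta\Theta_0+O(\eta\,dm\iota)\big)R_t.$$
Since $dm^2\iota\to0$, the residual contracts and $\eta\sum_t\|R_t\|=O(m\iota)$. This preserves the assumed bound for all time.

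Replacing every Jacobian by its initial value changes $f_t$ by $O(dm^2\iota)=o(1)$ in population $L^2$. So $f_t$ is within $o(1)$ of a predictor built from the initial kernel, and the first part applies. ∎

## 4 Discussion

### 4.1 A small change in curvature can hide a large change in learning

The catapult studied here changes the top kernel eigenvalue by a vanishing fraction. Its benefit comes from the direction in which the weights move. Their overlap with the hidden subspace grows from about $d^{-1/2}$ to $\epsilon$. Degree-$k$ functions of that subspace then have representations of norm $O(\epsilon^{-k})$.

The leading-order features depend on the labels only through the matrix $B$. A statistician could find $U$ directly by estimating $\mathbb E[yx^T]$. Theorems 1 and 2 show that, at large width, gradient descent makes use of this information just above $\eta_{\rm crit}$ and fails to do so just below it.

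### 4.2 Other open questions

Our analysis covers $\eta=2+d^{-\beta}$ for arbitrarily small fixed $\beta$. It does not cover a fixed distance above the threshold. It also uses early stopping, a symmetric initialization, and as many outputs as latent dimensions.

Smoothness is essential to the proof of Proposition 8, so ReLU networks would need a different argument. The map $Q$ vanishes for exactly Gaussian inputs, so any benefit there must come from another effect. Finally, we have run no experiments, and we do not know how large $d$ must be for the separation to become visible.

# Supplementary materials

## A Theoretical details

### A.1 Reduced model analysis: proof of Proposition 4

We drop the bars on $w$ and $\delta$. Near initialization, the reduced update is smooth in $\|\cdot\|_\infty$, with bounds independent of $d$ and $n$. The adjoint $\bar J^*$ is bounded from $L^2$ to $\|\cdot\|_\infty$. Empirical moments of the $v_i^0$ are within $\tilde O(\iota)$ of their means.

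**Coordinates.** At initialization,
$$\bar J\delta=\langle\mu_0\delta_i^v+\mu_2v_i\delta_i^l\rangle+\langle v_i(\delta_i^\rho)^T\rangle\,\xi.$$
Up to $\tilde O(\iota)$, the operator $K(w_0)$ is therefore $1$ on the functions $A\xi$, $\mu_0^2+\mu_2^2$ on constants, and zero elsewhere. To the same accuracy, $K_\perp(w_0)$ is the projection onto constants.

Let $\bar H=\bar J^*\bar J$. Project the functions $A\xi$ onto the top spectral subspace of $K(w)$, apply $\bar J^*$, and orthonormalize. By the spectral gap, this gives an isometry $V(w)$ from $\mathbb R^{r\times r}$ onto the top spectral subspace of $\bar H(w)$. It is smooth in $\|\cdot\|_\infty$, and $(V(w_0)A)_i=(0,0,A^Tv_i^0)+\tilde O(\iota)|A|$.

Decompose
$$\delta=V(w)\big(A+\iota B(w)\big)+q,\qquad V^*q=0,\qquad B(w)=(V^*\bar HV)^{-1}V^*\bar J^*g.$$
Then $q_0=0$ and $A_0=-\iota(B+o(1))$. Put $\hat\Gamma(w)=\eta V^*\bar HV-2$ and $D_t=\iota+\max_{s\le t}\|\delta_s\|_\infty$.

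The output is odd in $\delta$. Hence the gradients in $\delta$ and $w$ are, respectively,
$$\bar H\delta-\iota\bar J^*g+O(D_t^3)\qquad\text{and}\qquad\tfrac12\nabla_w\|\bar J\delta\|^2+O(D_t^4+\iota D_t).$$
In particular $w$ moves by $O(D_t^2)$ per step, and so
$$A_{t+1}=-(1+\hat\Gamma(w_t))A_t+O(D_t^3),\qquad q_{t+1}=(1-\eta\bar H(w_t))q_t+O(D_t^3+\iota).\tag{S1}$$

**The remainder $q$.** When $V^*q=0$, the gap gives $\|(1-\eta\bar H)q\|^2\le\|q\|^2-c\|\bar Jq\|^2$. Let $E=CT(D_t^3+\iota)$ bound the sum of the errors in the second equation of (S1). Then $\|q_s\|\le E$ and $\sum_{s\le t}\|\bar Jq_s\|^2\le CE^2$. Since $\|\bar Hq\|_\infty\le C\|\bar Jq\|$, the Cauchy–Schwarz inequality gives
$$\|q_{t+1}\|_\infty\le CT^{3/2}(D_t^3+\iota).$$

We argue inductively under the bounds $|A_s|\le M\epsilon$ and $\|w_s-w_0\|_\infty\le M\epsilon$. The constant $M$ exceeds twice the suprema of $a$, $\hat a$ and $\omega$ in Lemma 3. Because $T^{3/2}\epsilon^2\to0$, we obtain
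$$\|q_t\|_\infty=\tilde O(\epsilon^{3/2}),\qquad D_t\le C\max_{s\le t}|A_s|+CT^{3/2}\iota.\tag{S2}$$

**The drift.** At $w_0$ and $\delta_i=(0,0,p_i)$ with $p_i=A^Tv_i^0$, component $i$ of $\frac12\nabla_w\|\bar J\delta\|^2$ equals
$$\nabla_{(v,l,\rho)}\,\mathbb E\big[(v\cdot A\xi)\,\sigma'(lZ+\rho\cdot\xi)\,(p_i\cdot\xi)\big]\Big|_{(v_i^0,1,0)}=G_A(v_i^0),$$
up to $\tilde O(\iota)|A|^2$. With (S2), this gives $w_{t+1}=w_t-2G_{A_t}+\tilde O(\epsilon^{5/2})$.

Define $\omega_t=-2\epsilon^{-1}\sum_{s<t}G_{A_s}$. Summing the drift and applying first-order perturbation theory gives three estimates, each with error $\tilde O(\epsilon^{3/2})$:
$$w_{t,i}\approx w_{0,i}+\epsilon\,\omega_t(v_i^0),\qquad\hat\Gamma(w_t)\approx\epsilon\,\Gamma(\omega_t),\qquad\eta\|K_\perp(w_t)\|\approx2+\epsilon\,\lambda_{\max}\Gamma_\perp(\omega_t).\tag{S3}$$
In the second, the derivative of $V$ drops out, because $V$ is an isometry and $\bar H(w_0)$ is $1+\tilde O(\iota)$ on its range. The third uses $\mathbb E\psi_i=1+\mu_3(l_i-1)+O(\epsilon^2)$.

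**Growth.** Set $e^{\tau_t}=\iota(1+\epsilon)^t/\epsilon$ and $A_t=(-1)^{t+1}\epsilon e^{\tau_t}\hat a_t$. Fix a large constant $\tau_*$, and let $t_1=O(\epsilon^{-1}\log d)$ be the first step with $\tau_t\ge\tau_*$.

While $t\le t_1$ and $|\hat a_s|\le M$ for $s\le t$, estimate (S2) gives $D_t^3=O(\epsilon^2\theta_t)$. Hence
$$\hat a_{t+1}=\hat a_t+\epsilon(\Gamma(\omega_t)-1)\hat a_t+\tilde O(\epsilon^{3/2}),\qquad\omega_{t+1}=\omega_t-2\epsilon e^{2\tau_t}G_{\hat a_t}.$$
This is an Euler scheme for (5) whose errors sum to $o(1)$. Its Grönwall weights satisfy $\sum_{t\le t_1}\epsilon e^{2\tau_t}=O(1)$. So $(\hat a_t,\omega_t)$ stays within $o(1)$ of the solution of (5), which closes the induction through $t_1$.

**Decay.** Take $\tau_*$ so large that $\nu=|a(\tau_*)|>0$ is small and $\omega(\tau_*)$ is close to $\omega_\infty$. While $\omega_t$ remains near $\omega_\infty$, equations (S1) and (S3) give
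$$|A_t|\le2\nu\epsilon(1-c\epsilon)^{t-t_1}+O(\epsilon^2),\qquad|\omega_t-\omega_{t_1}|\le C\nu^2+o(1).$$
Here $c$ and $C$ do not depend on $\tau_*$. This closes the induction through $2T$.

Items 1 and 2 follow from these bounds and (S1)–(S3). Item 3 follows from (S3) and Lemma 3, using $|\omega_t|\le Ce^{2\tau_t}$ before $t_1$. Item 4 follows because $\tau_*$ can be taken arbitrarily large. ∎

### A.2 Concentration: proof of Lemma 5

We use two standard facts.

- For $m\ge D$ independent copies of a vector in $\mathbb R^D$ with bounded sub-Gaussian norm, the empirical second moment is within $C\sqrt{D/m}$ of its mean in operator norm, with probability at least $1-2e^{-D}$ (Vershynin, 2012).
- An average of $m$ independent vectors of norm at most one is within $Cs/\sqrt m$ of its mean, with probability at least $1-2e^{-s^2}$ (Pinelis, 1994).

We apply the second fact after truncating at polylogarithmic multiples of the natural scale. All union bounds involve polynomially many events.

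These facts and Gaussian tail bounds give
$$\|\hat{\mathbb E}xx^T\|+\hat{\mathbb E}|y|^2\le C,\qquad\|\langle u_i^0u_i^{0T}\rangle\|\le C/d,\qquad|\xi_\alpha|+|u_i^0\cdot x_\alpha|\le C\sqrt{\log d}.\tag{S4}$$
In addition $|y_\alpha|=\tilde O(1)$, and each of $|x_\alpha|^2/d-1$, $|u_i^0|-1$ and $U^Tu_i^0$ is $\tilde O(d^{-1/2})$. From (S4), for arbitrary vectors $c_i$,
$$\|\langle u_i^0c_i^T\rangle\|_F\le Cd^{-1/2}\|c\|.\tag{S5}$$

**Part (a).** Let $D=\|\bar\delta_t\|_\infty+\iota$, and let $\bar F(\xi)$ be the reduced output. Condition on $x_\alpha$ and the $v_i^0$. Then $F(x_\alpha)$ is an average of functions of the independent variables $u_i^0\cdot x_\alpha\sim\mathcal N(0,|x_\alpha|^2/d)$. These functions and their derivatives are bounded by $CD(1+|u_i^0\cdot x_\alpha|+|\xi_\alpha|)$. Therefore
$$F(x_\alpha)=\bar F(\xi_\alpha)+\tilde O(Dd^{-1/2}).$$

The gradient is built from the vectors $\hat{\mathbb E}[D\phi^TR]$ at the neurons $\bar w_i\pm\bar\delta_i$. By (S4) and Cauchy–Schwarz, replacing $R$ by $\bar R=\bar F-\iota y$ costs $\tilde O(Dd^{-1/2})$. Conditional on the initialization, replacing $\hat{\mathbb E}$ by $\mathbb E$ then costs $\tilde O(D\sqrt{d/m})$.

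With $u^\perp=(I-UU^T)u$, Stein's identity gives
$$\mathbb E_z[\sigma'(u\cdot x)\,x]=U\xi\,\mathbb E_z\sigma'(u\cdot x)+u^\perp\,\mathbb E_z\sigma''(u\cdot x).\tag{S6}$$
For an embedded neuron, $U^Tu=\rho$, $u^\perp=lu_i^0$ and $|u^\perp|=l$, each up to $\tilde O(d^{-1/2})$. Also $\partial_l\mathbb E_Z\sigma=l\,\mathbb E_Z\sigma''$. So the resulting expectation is the embedded reduced gradient, up to $\tilde O(Dd^{-1/2})$. This proves (a).

**Parts (b) and (c).** The rows of $D\phi(\bar w_{t,i})$ are sub-Gaussian with bounded norm. Every block $\hat{\mathbb E}[D\phi_i^TD\phi_{i'}]$ and every vector $\hat{\mathbb E}[D\phi_i^Ty]$ is therefore within $\tilde O(\chi)$ of its mean. Averaging over neurons gives the first statement of (b). It remains to analyze $J$ as a map into population $L^2$.

Fix $\xi$, and regard $\varphi=J\delta$ as a function of $z$. Its Hermite expansion gives
$$\mathbb E_z\big|\varphi-\mathbb E_z\varphi-(\mathbb E_zD\varphi)z\big|^2\le\tfrac12\,\mathbb E_z\|D^2\varphi\|_F^2.$$
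Each term of $D^2\varphi$ contains a factor $u_i^\perp$. By (S5), the right side has expectation $O(\|\delta\|^2/d)$. The terms of $\mathbb E_zD\varphi$ that contain this factor are small for the same reason. Using (S6) for $\mathbb E_z\varphi$, we find $J=J^0+J^1+\tilde O(d^{-1/2})$, where
$$J^0\delta=\bar J\big(\delta_i^v,\ u_i^0\cdot\delta_i^u,\ U^T\delta_i^u\big)_i,\qquad J^1\delta=\langle v_i\psi_i(\xi)\,\delta_i^u\cdot z\rangle.$$
This completes (b).

The ranges of $J^0$ and $J^1$ are orthogonal. We have $J^0J^{0*}=K+\tilde O(d^{-1/2})$, and $J^1J^{1*}=K_\perp\otimes I_{d-r}$ on functions $M(\xi)z$ with $MU=0$.

For such a function, the first-layer component of $J^{1*}(Mz)$ is $\mathbb E[\psi_iM^T]v_i$. It is orthogonal to $U$. By (S4), its inner products with the $u_i^0$ have mean square $O(\mathbb E\|M\|_F^2/d)$. Hence $J^0J^{1*}=O(d^{-1/2})$, and
$$JJ^*=K\oplus(K_\perp\otimes I_{d-r})\oplus0+\tilde O(d^{-1/2}).$$
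With the initial spectra computed in Section A.1, this proves (c). ∎

### A.3 Derivative bounds: proof of Lemma 6

Put $Y_i(x)=|Y_i|+|Y_i^u\cdot x|$ and $[Y](x)=\langle Y_i(x)^2\rangle^{1/2}$. On the sample, $[Y]\le C\|Y\|_*$. By (S4), $\hat{\mathbb E}[Y]^2\le C\|Y\|^2$.

On the stated set the output weights are bounded, and
$$\langle\sigma(u_i\cdot x_\alpha)^2\rangle\le C+C\langle(u_i^0\cdot x_\alpha)^2\rangle\le C.$$
Since the derivatives of $\sigma$ are bounded, at every sample point
$$|F|\le C,\qquad|DF[Y]|\le C\,[Y],\qquad|D^jF[Y^1,\dots,Y^j]|\le C_j\langle Y_i^1(x)\cdots Y_i^j(x)\rangle\quad(j\ge2).$$
Each term of $D^j|F|^2$ is thus at most $C_j[Y^1][Y^2]\,\|Y^3\|_*\cdots\|Y^j\|_*$. Cauchy–Schwarz over the sample proves the first inequality. The same bounds handle the label term $-\iota\hat{\mathbb E}[y\cdot F]$. Since $F(w,0)=0$, they also give $|F|\le C\|\delta\|_*$.

Finally, component $i$ of $\nabla^2\mathcal L\,Y$ has two kinds of terms. The first pairs $DF[Y]$ with a first derivative of neuron $i$. The second pairs $R$ with a second derivative of neuron $i$ applied to $Y_i$. Testing against a unit vector and using (S4) bounds them by $C\|Y\|$ and $C\max_\alpha|R_\alpha|\,|Y_i|$, respectively. ∎

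### A.4 Examples satisfying the assumptions

**Activation.** Let $s$ be the logistic function, and consider the SiLU $t\mapsto t\,s(t)$. Symmetry and Gaussian integration by parts give
$$\mu_1=\tfrac12,\qquad\mu_0=\mathbb Es'(Z),\qquad\mu_2=\mu_0+\mathbb E[Z^2s'(Z)]\le2\mu_0.$$
The inequality holds because $s'$ decreases in $|Z|$.

Next, $s'(Z)\le(4+Z^2)^{-1}$. This is at most the quartic polynomial
$$\frac{1+Z^2(Z^2-3)^2/196}{4+Z^2},$$
whose mean is $3/14$. Hence $\mu_0^2+\mu_2^2\le45/196<\mu_1^2$.

This strict inequality survives a small shift of the argument. Each $\mu_j$ is a nonzero analytic function of the shift. After division by $\mu_1$, all but countably many small shifts therefore satisfy (1).

**Data.** Up to scale, every symmetric 3-tensor equals $\mathbb E_{\mathcal N}[h\,\xi^{\otimes3}]$ for an admissible $h$. Indeed, take $h$ to be a cubic polynomial restricted to the unit ball, and solve the invertible linear system for its moments.

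The determinant in (D2) is a polynomial in this tensor. It is nonzero at the symmetrization of $b\otimes I$, where the matrix is proportional to $I+2bb^T$. So for every target satisfying (D1), condition (D2) holds for generic third moments.
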